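# A Short Proof of Quadratic-Time Faithfulness Computation for Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the *squared prediction gap*, a quantity used for measuring the faithfulness of feature rankings. Gajewski, Karczmarz, Rapicki and Sankowski proved that, under arbitrary independent feature perturbations, it can be computed exactly in $O(n^2)$ time for a tree ensemble with $n$ nodes. We give a simpler proof of their theorem. After two copies of the ensemble are joined at their roots, every required probability corresponds to a path in a single tree, and an elementary identity expresses it through three shorter paths. The algorithm is this one recurrence. It never constructs the region of feature space that belongs to a node.

## 1 Introduction

Predictions of large models are hard to interpret, so they are often accompanied by a ranking of the features that influenced them, produced by a method such as SHAP (Lundberg and Lee 2017). A ranking is useful only if it is *faithful* to the model. One way to check this is to add random noise to the top-ranked features and see how far the prediction moves (see, e.g., Agarwal et al. 2022).

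For a model $f$, an input $x$ and a set $S$ of features to be perturbed, Gajewski et al. (2025) measure this movement by the *squared prediction gap*

$$
\mathrm{PG}^2(x,S):=\mathbb{E}_{x'\sim\mathrm{perturb}(x,S)}\big[(f(x')-f(x))^2\big]. \tag{1}
$$

Their main theorem states that (1) can be computed exactly in $O(n^2)$ time when $f$ is a tree ensemble with $n$ nodes.

Expanding the square reduces the task to finding, for every two leaves, the probability that $x'$ reaches both. This step is standard: it also appears in work on missing data (Khosravi et al. 2020) and on Sobol' indices (Horiguchi, Pratola, and Santner 2020). The difficulty is to spend only constant time per pair, even though the trees may be deep and may test the same feature many times.

Gajewski et al. do this in three steps. They first associate an interval with each node and feature. They then write each probability as a product over intersections of these intervals, which gives $O(n^2D)$ time for trees of depth $D$. Finally, they remove the factor $D$ with two nested traversals that update and restore arrays of interval endpoints and factors.

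Related algorithms keep similar records. Skwerer and Zhang (2015) compute distances between trees by overlaying them, examining at each step how two splits cut the current region. Guha (2026) computes Shapley values of a squared loss by nested traversals with saved and restored per-feature factors. It is natural to ask whether the quadratic bound needs any of this bookkeeping.

### Our Contribution

**A proof by one recurrence.** We show that it does not. Consider a list of threshold tests on independent features. Given that all the inner tests hold, the two end tests are either independent or concern the same feature. In both situations, the probability of the whole list follows from three numbers: the probabilities of the list without its first test, without its last test, and without both. The lists we need are paths in a tree with at most $2n$ nodes. There are $O(n^2)$ such paths, and shortening a path gives another one, which proves the theorem.

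This replaces all three steps above. The proof has no intervals, no product over features and no traversal invariant. Perturbed and unperturbed features are handled by the same recurrence, and the thresholds and distributions enter only through the probabilities of single tests.

**Borrowed ideas.** We keep the expansion over pairs of leaves from the works cited above. The three expressions in our identity are classical: they are the product rule and the two Fréchet bounds (Fréchet 1935; see Nelsen 2006), applied conditionally. Its cases are a probabilistic counterpart of the "crossing" and "parallel" splits of Skwerer and Zhang (2015). Removing one end, the other end, or both is a pattern familiar from Dodgson's (1866) condensation of determinants. Our contribution is the observation that these ingredients give a closed recurrence on the paths of one tree. We are not aware of an earlier use of this recurrence, and the proof below relies on none of the cited results.

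## 2 Preliminaries

We work in the setting of Gajewski et al. (2025) and mostly keep their notation. The features are $[d]=\{1,\dots,d\}$. Arithmetic operations and comparisons on real numbers are exact and take unit time.

**Tree Models.** In a decision tree, every internal node holds a feature $q$ and a threshold $t$. It passes an input $z\in\mathbb{R}^d$ to its left child if $z_q<t$, and to its right child if $z_q\ge t$. Starting from the root, $z$ thus *reaches* one leaf $v$, and the tree outputs the value $y_v$ stored there. An ensemble $f$ outputs the sum of the outputs of its trees, and $n$ denotes its total number of nodes.

**Perturbations.** For $x\in\mathbb{R}^d$ and $S\subseteq[d]$, the random vector $x'\sim\mathrm{perturb}(x,S)$ is specified as follows:

1. $x'_q=x_q+\delta_q$ for $q\in S$, and $x'_q=x_q$ for $q\notin S$.
2. The variables $\delta_q$ are independent, with arbitrary and possibly different distributions.
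3. Each distribution function $F_q(t)=\Pr[\delta_q<t]$ can be evaluated in $O(1)$ time.

The strict inequality in item 3 matters only for distributions with atoms. It is the convention implicit in Equation (4) of Gajewski et al., where differences of $F_q$ measure intervals of the form $[l,r)$. Any algorithm needs these values, since for a single split on $q\in S$ with leaf values $0$ and $1$, the gap equals $F_q(t-x_q)$ or $1-F_q(t-x_q)$.

**Tests.** A *test* on feature $q$ is a condition $x'_q<t$ or $x'_q\ge t$, which we also regard as an event. Its *direction* is $<$ or $\ge$, respectively. We label each edge of a decision tree with the test under which $x'$ follows it.

We use only two facts about $x'$. First, its coordinates are independent, the constant ones included. Second, the probability of a test takes $O(1)$ time to compute, because $\Pr[x'_q<t]$ equals $F_q(t-x_q)$ for $q\in S$ and the indicator of $x_q<t$ for $q\notin S$.

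## 3 Computing $\mathrm{PG}^2$ by a Recurrence on Paths

**From leaves to paths.** Compute $f(x)$ in $O(n)$ time and append to the ensemble a one-leaf tree with value $-f(x)$. Let $\mathcal{L}$ be the set of all leaves of the enlarged ensemble. Then $f(x')-f(x)$ is the sum of $y_v$ over the leaves $v\in\mathcal{L}$ that $x'$ reaches.

Make a second copy of this ensemble, and write $v^*$ for the copy of a leaf $v$. Merge all the roots of both copies into one node $o$, which also represents the leaves of one-leaf trees. The result is a single tree $G$ with at most $2n$ nodes, whose edges are labeled with tests. For any nodes $u,v$ of $G$, let

$$
\Pi(u,v):=\Pr[\text{all tests on the path between $u$ and $v$ in $G$ hold}].
$$

For $u,v\in\mathcal{L}$, the path between $u$ and $v^*$ climbs from $u$ to $o$ and then descends to $v^*$. Its tests all hold exactly when $x'$ reaches both $u$ and $v$. Expanding the square in (1) therefore gives

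$$
\mathrm{PG}^2(x,S)=\sum_{u,v\in\mathcal{L}}y_u\,y_v\,\Pi(u,v^*). \tag{2}
$$

**The identity.** Let $A$ and $B$ be tests, and let $C$ be an intersection of finitely many tests, possibly none. Put

$$
\alpha=\Pr[A\cap C],\qquad \beta=\Pr[C\cap B],\qquad \gamma=\Pr[C].
$$

We claim that, with the convention $0/0=0$,

$$
\Pr[A\cap C\cap B]=
\begin{cases}
\alpha\beta/\gamma & \text{if $A,B$ have different features,}\\
\min(\alpha,\beta) & \text{if they have the same feature and direction,}\\
\max(0,\alpha+\beta-\gamma) & \text{if they have the same feature and opposite directions.}
\end{cases}
\tag{3}
$$

In the first case, write $C=C_1\cap C_2$, where $C_1$ collects the tests on the feature of $A$ and $C_2$ collects the rest. The events $A,C_1$ depend only on that coordinate of $x'$, and $B,C_2$ only on the others. By independence,

$$
\gamma\cdot\Pr[A\cap C\cap B]=\Pr[C_1]\,\Pr[C_2]\,\Pr[A\cap C_1]\,\Pr[C_2\cap B]=\alpha\beta .
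$$

This gives (3) if $\gamma>0$. If $\gamma=0$, both sides of (3) are zero.

In the second case, one of $A,B$ contains the other, so $A\cap C\cap B$ is the smaller of the events $A\cap C$ and $C\cap B$.

In the third case, either $A$ and $B$ are disjoint, so that the probability is $0$ and $\alpha+\beta\le\gamma$, or $A\cup B$ is certain, so that the probability is $\alpha+\beta-\gamma$ by inclusion–exclusion. This proves (3).

**The recurrence.** We have $\Pi(u,u)=1$, and for adjacent $u,v$ the value $\Pi(u,v)$ is the probability of a single test. Any longer path has the form $u,u',\dots,v',v$, possibly with $u'=v'$. Let $A$ be its first test, $B$ its last test, and $C$ the intersection of the tests in between. Then (3) gives $\Pi(u,v)$ in $O(1)$ time from the values of three shorter paths:

$$
\alpha=\Pi(u,v'),\qquad \beta=\Pi(u',v),\qquad \gamma=\Pi(u',v').
$$

To find $u'$ and $v'$, run a breadth-first search from every node $s$ of $G$ beforehand, recording the predecessor $p_s(w)$ of each node $w\ne s$ and the edge to it. This takes $O(n^2)$ time, and then $u'=p_v(u)$ and $v'=p_u(v)$. Algorithm 1 summarizes the computation.

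**Algorithm 1.** Computing $\Pi(u,v)$. Each result is stored and reused.

```
function Π(u, v)
    if u = v then return 1
    u' := p_v(u);  v' := p_u(v)
    A := test on the edge uu';  B := test on the edge v'v
    if u' = v then return Pr[A]
    α := Π(u, v');  β := Π(u', v);  γ := Π(u', v')
    return the right-hand side of (3)
```

Each of the at most $4n^2$ pairs of nodes is evaluated at most once, with $O(1)$ operations and at most three further calls. The sum (2) has $O(n^2)$ terms. We have proved the following.

**Theorem 3.1** (Gajewski et al. 2025). *Given a tree ensemble $f$ with $n$ nodes altogether, a vector $x\in\mathbb{R}^d$ and an arbitrary set $S\subseteq[d]$, the exact value of $\mathrm{PG}^2(x,S)$ is computable in $O(n^2)$ time.* ∎

## 4 Conclusion

The quadratic bound for the squared prediction gap follows from identity (3) and the fact that a tree has quadratically many paths. The argument places no restriction on the depth of the trees, the number of features or the repetition of features along a path, and it covers perturbations with atoms.

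The simplification concerns the proof and the description of the algorithm. Our table occupies $O(n^2)$ memory, as does the table of leaf pairs of Gajewski et al., although their traversal could avoid storing it by summing as it goes. We have run no experiments and make no claim about practical speed or floating-point accuracy.
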